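\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,stmaryrd,enumitem,fullpage,hyperref}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}\newcommand{\V}{\mathsf V}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mnorm}[1]{\lVert #1\rVert_{\mathrm{mat}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cp}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\dg}{dg}\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\bighd}{\ast}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
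\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Global optimality of CP-AltLS]{Global optimality of the alternating least squares algorithm for CP tensor approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The alternating least squares (AltLS) method is meant to find a best rank-$R$ approximation of a tensor. Such an approximation need not exist, and local convergence theorems do not say whether the method has found one.

We prove a tensor counterpart of the Eckart--Young criterion. A stationary point is the unique best rank-$R$ approximation whenever three matricizations of its residual have spectral norm below $\gamma/22$, where $\gamma$ is its smallest weight times an explicit conditioning factor. The constant is independent of the rank, the dimensions, and the order, and the competing rank-$R$ tensors are unrestricted.

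We then prove that standard AltLS, after a randomized polynomial-time initialization, converges linearly to the exact global optimum for noisy tensors with well-conditioned factors. For incoherent factors, the admissible coherence, the admissible noise, and the rate are all independent of the rank. If the noise is smaller by a factor $\sqrt R$, no incoherence is needed and overcomplete tensors of high order are included.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{tensor} is an array with several indices, and a \emph{CP decomposition} writes it as a sum of rank-one components. Measured data are rarely of exactly low rank, so the practical task is approximation: given $\cX$ and $R$, minimize the Frobenius norm $\norm{\cX-\cS}$ over all tensors $\cS$ of rank at most $R$. The usual tool is the \emph{alternating least squares} (AltLS) method \cite{CC,Harshman}, which optimizes one factor matrix at a time.

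For matrices, the Eckart--Young theorem tells us when such a computation has succeeded. A stationary point $T$ of rank $R$ is optimal exactly when $\norm{X-T}_2\le\sigma_R(T)$. For tensors, the infimum may not be attained \cite{dSL}, and the problem is NP-hard already for $R=1$ \cite{HL}. A user whose iteration has converged is left to wonder whether a better fit exists elsewhere, perhaps one with large components that nearly cancel. We give a simple test that rules this out, and we use it to prove that AltLS reaches the global optimum on a broad class of noisy tensors.

\subsection{Prior work}

Uschmajew \cite{Uschmajew} proved local linear convergence of CP-AltLS at nondegenerate local minima, and Wang and Chu \cite{WC} studied global convergence in rank one. Our starting point is the work of Hu, Iwen, Needell, and Wang \cite{HINW}, who gave quantitative local theorems for orthogonally and incoherently decomposable tensors. Their tensors have exact rank $R$, and at order three their incoherent theorem requires both the coherence and the initial error to be $O(R^{-2})$. They also proposed reducing coherence with the SVD. Other guarantees concern modified iterations \cite{AGJ,SV}, fits with about $R^2$ components \cite{ASV}, or the statistical error of the factors \cite{TCKZ}. These results compare the output with a planted tensor. They do not address whether it minimizes the error when the data are noisy.

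Two papers come closest to that question. Evert and De Lathauwer \cite{EDL} computed a Frobenius ball around a third-order tensor in which best rank-$R$ approximations exist. They need only two factor matrices of full column rank. However, over the reals the radius in \cite[Theorem 1.2]{EDL} is $O(1/R)$ times the smallest weight, because it involves the least angle among $R$ lines in a plane. Hu, Sun, and Toh \cite{HST} describe the certification of global optimality as a long-standing question. They give a primal--dual certificate for symmetric third-order tensors, which they validate theoretically in the orthogonally decomposable case.

Several of our tools are classical. The matrix used to detect tensor rank is that of Strassen \cite{Strassen83}, in its form as a Koszul flattening \cite{LO}. The noncommutative Khintchine inequality is due to Lust-Piquard and Pisier \cite{LPP}, and we use the constant of Haagerup and Musat \cite{HM}. Our initialization repeatedly orthonormalizes the matricizations of the data. This idea goes back to work in chemometrics \cite{Kiers,tB} and is now called tensor scaling \cite{BGOWW}. It is followed by Gaussian contractions, as in \cite{MSS,SS}.

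\subsection{Contributions}

Theorem \ref{T:cert} certifies global optimality from the singular values of the factor matrices and of the residual. It applies to a candidate obtained by any method, and it bounds the optimality gap of a candidate that is only nearly stationary. For orthogonally decomposable candidates it is sharp up to an absolute constant. To our knowledge, no earlier criterion for the unconstrained CP problem has a threshold independent of the rank.

Theorem \ref{T:global} shows that, near a well-conditioned tensor, the best approximation exists, is unique, and is the limit of suitably initialized standard AltLS. The noise is arbitrary and is measured in spectral norm. In the incoherent case its Frobenius norm may be comparable to that of the signal, or larger.

\subsection{Organization}

Section \ref{S:notation} fixes notation. Section \ref{S:main} states both theorems. We prove the certificate in Section \ref{SS:cert}, analyze AltLS in Section \ref{SS:local}, and construct the starting point in Section \ref{SS:init}. Appendix \ref{appendix} contains the matrix inequalities that we use.

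\section{Notation and preliminaries}\label{S:notation}

Tensors are real, have order $N\ge3$, and are written in calligraphic letters. We write $\norm{\cdot}$ and $\inner{\cdot}{\cdot}$ for the Frobenius norm and inner product. For a matrix $A$, we write $\norm A_2$ for the spectral norm, $\norm A_*$ for the nuclear norm, $\norm A_{1,2}$ for the largest column norm, and $\dg(A)$ for the diagonal part.

\subsection{Tensor operations}

The outer, Kronecker, Hadamard, and Khatri--Rao products are $\circ$, $\otimes$, $\ast$, and $\odot$. The mode-$n$ matricization of $\cX$ is $X_{(n)}$. Fixing a tuple $k$ of indices for modes $3,\dots,N$ gives the matrix slice $X_{::k}$.

\begin{definition}[Matricization norm]
Each division of the modes into two nonempty sets arranges $\cX$ as a matrix. The largest spectral norm of these matrices is denoted $\mnorm{\cX}$.
\end{definition}

Thus $\mnorm\cX\le\norm\cX$, and $\mnorm\cX=\max_n\norm{X_{(n)}}_2$ when $N=3$. Multiplying each mode $n$ by a matrix $L_n$ gives the tensor $(L_1,\dots,L_N)\cdot\cX$. This increases either norm by a factor of at most $\prod_n\norm{L_n}_2$.

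\begin{definition}[Grouping]
A \emph{grouping} $\pi$ is a partition of the modes into three nonempty sets. Merging the modes in each set turns $\cX$ into a third-order tensor $\cX^\pi$. For $N=3$ we have $\cX^\pi=\cX$.
\end{definition}

\subsection{Tensor CP decompositions}

Consider a decomposition
\[
\cT=\cp{\lambda;A_1,\dots,A_N}=\sum_{r=1}^R\lambda_r\,a_{1,r}\circ\dots\circ a_{N,r}
\]
whose factor matrices $A_n\in\R^{I_n\times R}$ have unit columns. Put $\Lambda=\operatorname{diag}(\lambda)$ and $\lambda_{\min}=\min_r|\lambda_r|$. The \emph{coherence} is $\mu=\max_n\max_{r\ne s}|\inner{a_{n,r}}{a_{n,s}}|$. We also use the brackets for unnormalized factors, and omit $\lambda$ when all weights equal $1$.

\begin{definition}[Regularity and margin]
The decomposition is \emph{regular} if $\lambda_{\min}>0$ and every $A_n$ has full column rank. Its \emph{margin} is then
\[
\gamma(\cT)=\lambda_{\min}\prod_{n=1}^N\frac{\sigma_{\min}(A_n)^2}{\sigma_{\max}(A_n)}.
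\]
It is \emph{$\kappa$-regular}, where $\kappa\ge2$, if all $|\lambda_r|$ and all $R$ singular values of each $A_n$ lie in $[1/\kappa,\kappa]$.
\end{definition}

For an orthogonally decomposable tensor, $\gamma=\lambda_{\min}$. The factor matrices of $\cT^\pi$ are the Khatri--Rao products over the three groups. By Lemma \ref{L:products}, $\cT^\pi$ is $\kappa$-regular whenever $\cT$ is. Regularity of $\cT^\pi$ is a weaker requirement: if all $I_n=I$, it holds generically for a balanced grouping up to $R=I^{\lfloor N/3\rfloor}$.

\begin{definition}[Stationarity]
Let $\V_n$ be the space of tensors obtained from $\cT$ by replacing $A_n$ with an arbitrary matrix. Let $\V=\V_1+\dots+\V_N$, with orthogonal projection $P_\V$. We call $\cT$ \emph{stationary} for $\cX$ if $P_\V(\cX-\cT)=0$.
\end{definition}

Stationarity means that no least squares step can improve the fit. We write $\V_0$ for the span of the $R$ components of $\cT$, so that $\V_0\subseteq\V_n$ for every $n$.

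Constants implied by $O(\cdot)$ depend only on $N$. For matrices, $O(\cdot)$ refers to the spectral norm. A number is $\kappa^{\pm O(1)}$ if it and its reciprocal are at most $\kappa^{O(1)}$ in magnitude. Arithmetic and SVDs are taken to be exact.

\section{Global optimality of CP-AltLS}\label{S:main}

We study the standard, serial form of the algorithm.

\begin{algorithm}[CP-AltLS]\label{A:als}
Given $\cX$ and starting matrices $A_1,\dots,A_N$, repeat the following \emph{sweep}. For $n=1,\dots,N$, set
\[
K_n\leftarrow\bigodot_{m\ne n}A_m,\qquad H_n\leftarrow K_n^\top K_n,\qquad A_n\leftarrow X_{(n)}K_nH_n^+,
\]
and normalize the columns of $A_n$, storing their norms in $\lambda$. Denote $\cp{\lambda;A_1,\dots,A_N}$ after $k\ge1$ sweeps by $\cT^{(k)}$.
\end{algorithm}

The first theorem compares one candidate with all tensors of rank at most $R$. It makes no assumption about how the data or the candidate arose.

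\begin{theorem}[Certificate of global optimality]\label{T:cert}
Let $\cT$ have $R$ components, and let $\pi$ be a grouping for which $\cT^\pi$ is regular. Given any tensor $\cX$ of the same size, define
\[
h=\norm{P_\V(\cX-\cT)},\qquad \theta=\frac{22\,\bigl(\mnorm{(\cX-\cT)^\pi}+h\bigr)}{\gamma(\cT^\pi)}.
\]
Then every tensor $\cS$ of rank at most $R$ satisfies
\begin{equation}\label{E:growth}
\norm{\cX-\cS}^2\ge\norm{\cX-\cT}^2+(1-\theta)\norm{\cS-\cT}^2-2h\norm{\cS-\cT}.
\end{equation}
In particular, if $\theta<1$, then
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm{\cX-\cT}^2$ exceeds the infimum of $\norm{\cX-\cS}^2$ by at most $h^2/(1-\theta)$;
\item if $\cT$ is stationary, it is the unique best rank-$R$ approximation of $\cX$.
\end{enumerate}
For $N=3$, the constant $22$ may be replaced by $16$.
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}[label=(\roman*)]
\item The constant cannot be less than $1$. Take $\cT=\sum_{r\le R}\lambda_re_r^{\circ N}$ and $\cX=\cT+te_{R+1}^{\circ N}$. Then $\cT$ is stationary, but it is not optimal when $t>\lambda_{\min}$.
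\item The matricization norm cannot be replaced by the injective norm, that is, the largest inner product with a unit rank-one tensor. Let $\mathcal M$ be the tensor of $2^p\times2^p$ matrix multiplication. It has injective norm $1$, squared Frobenius norm $8^p$, and rank at most $R=7^p$ \cite{Strassen69}. Let $\cX$ be the direct sum of $\cT=\sum_{r\le R}e_r^{\circ3}$ and $t\mathcal M$, where $t=2(7/8)^{p/2}$. Then $\cT$ is stationary with margin $1$, and its residual has injective norm $t\to0$. Yet its squared error is $4R$, while that of $t\mathcal M$ is $R$.
\end{enumerate}
\end{remark}

The second theorem says that AltLS reaches a point that passes this test.

\begin{theorem}[Convergence of CP-AltLS to the global optimum]\label{T:global}
For each $N\ge3$ there is a constant $C$ with the following property. Let $\cX=\cT+\cE$, where $\cT$ has $R$ components, and suppose that either
\begin{enumerate}[label=\textup{(\alph*)}]
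\item $\cT$ is $\kappa$-regular, $\mu\le\kappa^{-C}$, and $\mnorm\cE\le\kappa^{-C}$; or
\item $\cT^\pi$ is $\kappa$-regular for a given grouping $\pi$, and $\mnorm\cE\le\kappa^{-C}R^{-1/2}$.
\end{enumerate}
Then $\cX$ has a unique best rank-$R$ approximation $\cT^\star$, which satisfies Theorem \ref{T:cert} with $h=0$ and $\theta\le\frac12$.

Moreover, given $\cX,R,\kappa$ and $\delta\in(0,1)$, a randomized procedure computes starting matrices for which, with probability at least $1-\delta$, Algorithm \ref{A:als} satisfies
\[
\mnorm{\cT^{(k)}-\cT^\star}\le\rho^k\qquad(k\ge1).
\]
Here $\rho=\frac12$ in case \textup{(a)} and $\rho=1-\kappa^{-C}$ in case \textup{(b)}. The cost of the procedure is polynomial in the size of $\cX$, $\log\kappa$, and $\log(1/\delta)$.
\end{theorem}

\begin{remark}
Suppose that the weights equal $1$, the factors are independent uniform unit vectors in $\R^I$, and $R\le I/2$. With probability tending to one as $I\to\infty$, the tensor is $4$-regular and $\mu=O(\sqrt{\log I/I})$. Case (a) therefore covers ranks proportional to $I$, whereas the condition $\mu=O(R^{-2})$ stops near $I^{1/4}$. The noise may have Frobenius norm of order $\sqrt I$, while $\norm\cT$ is of order $\sqrt R$.
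\end{remark}

\subsection{Certification of global optimality}\label{SS:cert}

We must show that a residual orthogonal to $\V$ has inner product only quadratic in $\norm{\cS-\cT}$ with $\cS-\cT$. We cannot expand in the factors of $\cS$, which may be arbitrarily large. Ordinary matricizations do not suffice either, since every $R\times R\times R$ tensor has matricizations of rank at most $R$.

Instead, we map tensors linearly to random matrices that do detect rank, and apply the Eckart--Young theorem to those. The result is a nuclear norm bound, which the Khintchine inequality transfers back without a dimensional factor. We begin with diagonal tensors of order three.

\begin{lemma}\label{L:key}
Let $J_1,J_2,J_3$ be finite sets, any two of which intersect exactly in $[R]=\{1,\dots,R\}$. In $\R^{J_1\times J_2\times J_3}$, let $\cI_\lambda=\sum_{r\le R}\lambda_re_r^{\circ3}$ with $\lambda_{\min}>0$, let $\cS$ have rank at most $R$, and put $\Delta=\cS-\cI_\lambda$. Then, for every $\cF$,
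\[
\Bigl|\sum_{i,j,k\ \mathrm{distinct}}F_{ijk}\Delta_{ijk}\Bigr|\le\frac{8\mnorm\cF}{\lambda_{\min}}\norm\Delta^2.
\]
\end{lemma}

\begin{proof}
Give each element $i$ of $J_1\cup J_2\cup J_3$ an independent uniform colour $c(i)\in\{1,2,3\}$, and draw independent uniform signs $s_k$ for $k\in J_3$. Let $\sgn(a,b,c)$ be the sign of the permutation $(a,b,c)$, or zero if two entries agree. Define the skew-symmetric $3\times3$ matrices $W_c=(\sgn(a,b,c))_{a,b}$. For any tensor $\cY$, put
\[
\Phi(\cY)=\sum_ks_k\,Y_{::k}\otimes W_{c(k)},\qquad
\widetilde Y_{ijk}=\sgn(c(i),c(j),c(k))\,Y_{ijk}.
\]

The image under $\Phi$ of a rank-one tensor is the Kronecker product of a rank-one matrix and a skew-symmetric $3\times3$ matrix. Hence $\Phi(\cS)$ has rank at most $2R$. The nonzero blocks of $\Phi(\cI_\lambda)$ are the diagonal blocks $s_r\lambda_rW_{c(r)}$. This matrix therefore has rank exactly $2R$, and its least nonzero singular value is $\lambda_{\min}$.

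Let $U$ and $V$ have the orthonormal columns $e_i\otimes e_{c(i)}$, for $i\in J_1$ and $i\in J_2$ respectively. Since $W_ce_c=0$, we have $U^\top\Phi(\cI_\lambda)=0$ and $\Phi(\cI_\lambda)V=0$. Also $U^\top\Phi(\Delta)V=\sum_ks_k\widetilde\Delta_{::k}$. Applying Lemma \ref{L:EY} to all matrices $UQV^\top$ with $\norm Q_2\le1$ gives
\[
\Bigl\|\sum_ks_k\widetilde\Delta_{::k}\Bigr\|_*\le\frac{\norm{\Phi(\Delta)}^2}{2\lambda_{\min}}.
\]
The average of $\norm{\Phi(\Delta)}^2$ over the signs is $2\norm\Delta^2$. For each fixed colouring, Lemma \ref{L:HM} now yields
\begin{equation}\label{E:coloured}
|\inner{\widetilde\cF}{\widetilde\Delta}|\le\sqrt3\,\max\bigl\{\norm{\widetilde F_{(1)}}_2,\norm{\widetilde F_{(2)}}_2\bigr\}\frac{\norm\Delta^2}{\lambda_{\min}}.
\end{equation}

Column $(j,k)$ of $\widetilde F_{(1)}$ vanishes if $c(j)=c(k)$. Otherwise it is, up to one sign, the corresponding column of $F_{(1)}$ restricted to the rows of the third colour. Thus, up to permutations, column signs, and zero columns, $\widetilde F_{(1)}$ is a direct sum of three submatrices of $F_{(1)}$. The same holds in mode $2$, so the maximum in \eqref{E:coloured} is at most $\mnorm\cF$.

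Finally, three distinct indices receive distinct colours with probability $2/9$, and a triple with a repeated index never does. Averaging \eqref{E:coloured} over the colours proves the claim with constant $\frac92\sqrt3<8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:cert}]
Put $\Delta=\cS-\cT$, $\cF=(I-P_\V)(\cX-\cT)$, $f=\mnorm{\cF^\pi}$, and $\gamma=\gamma(\cT^\pi)$. Then $f\le\mnorm{(\cX-\cT)^\pi}+h$. After expanding $\norm{\cX-\cT-\Delta}^2$, it suffices for \eqref{E:growth} to prove
\begin{equation}\label{E:curvature}
|\inner\cF\Delta|\le11f\norm\Delta^2/\gamma.
\end{equation}

Let $B_1,B_2,B_3$ be the factor matrices of $\cT^\pi$. Complete each $B_a$ to an invertible matrix $M_a$ by appending an orthonormal basis of the orthogonal complement of its range. As $B_a$ has unit columns, $\norm{M_a}_2=\sigma_{\max}(B_a)$ and $\norm{M_a^{-1}}_2=1/\sigma_{\min}(B_a)$. Give the appended coordinates different names in different modes, and set
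\[
\cF'=(M_1^\top,M_2^\top,M_3^\top)\cdot\cF^\pi,\qquad
\Delta'=(M_1^{-1},M_2^{-1},M_3^{-1})\cdot\Delta^\pi.
\]
Then $\inner\cF\Delta=\inner{\cF'}{\Delta'}$, and the second transformation takes $\cT^\pi$ to $\cI_\lambda$. By Lemma \ref{L:key}, the triples of distinct indices contribute at most $8f\norm\Delta^2/\gamma$ in absolute value.

Since $\cF\perp\V_0$, we have $F'_{rrr}=0$. What remains is $\Sigma=\sum_{r\le R}\sum_iF'_{irr}\Delta'_{irr}$ and two analogous sums. We show that $|\Sigma|\le f\norm\Delta^2/\gamma$.

Let $\phi_r$ be the contraction of $\cF^\pi$ with the $r$th columns of $B_2$ and $B_3$. It is a tensor on the modes of the first group, and $\norm{\phi_r}\le f$. With $\Delta''=(I,M_2^{-1},M_3^{-1})\cdot\Delta^\pi$, we have
\[
\Sigma=\sum_r\inner{\phi_r}{\Delta''_{:rr}}.
\]
Split each mode $n$ of the first group into the line through $a_{n,r}$ and its orthogonal complement. This gives an orthogonal decomposition $\phi_r=\sum_Q\phi_{r,Q}$, where $Q$ is the set of modes in which the complement is chosen. Because $\cF\perp\V$, the terms with $|Q|\le1$ vanish. In particular, $\Sigma=0$ when $N=3$, which accounts for the constant $16$.

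In general, choose a uniformly random subset $P$ of the first group. A set $Q$ with $|Q|\ge2$ meets both $P$ and its complement with probability $p_Q=1-2^{1-|Q|}\ge\frac12$. Let $\phi_r^P$ be the sum of $\phi_{r,Q}/p_Q$ over the sets $Q$ that do so. Then $\mathbb E\,\phi_r^P=\phi_r$ and $\norm{\phi_r^P}\le2f$.

Matricize with $P$ and the second group as rows, and all other modes as columns. After the transformation $(I,M_2^{-1},M_3^{-1})$, the tensor $\cS$ becomes a matrix of rank at most $R$, and $\cT$ becomes
\[
M=\sum_r\lambda_r(u_r\otimes e_r)(v_r\otimes e_r)^\top.
\]
Here $u_r$ and $v_r$ are the Kronecker products of the $a_{n,r}$ over $P$ and over the rest of the first group. The nonzero singular values of $M$ are the $|\lambda_r|$. Viewed as a matrix, $\phi_r^P$ satisfies $u_r^\top\phi_r^P=0$ and $\phi_r^Pv_r=0$. Hence Lemma \ref{L:EY} applies to the block diagonal matrix $\sum_r\phi_r^P\otimes e_re_r^\top$, whose spectral norm is at most $2f$. It gives
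\[
\Bigl|\sum_r\inner{\phi_r^P}{\Delta''_{:rr}}\Bigr|\le\frac{f\norm{\Delta''}^2}{\lambda_{\min}}\le\frac{f\norm\Delta^2}{\gamma}.
\]
Averaging over $P$ bounds $\Sigma$ and proves \eqref{E:curvature}. Parts (a) and (b) follow by minimizing the right-hand side of \eqref{E:growth} over $\norm{\cS-\cT}$.
\end{proof}

\subsection{Convergence of CP-AltLS from a nearby starting point}\label{SS:local}

We next show that a sweep is a contraction near $\cT$. Its fixed point has a small residual, so Theorem \ref{T:cert} identifies it as the global optimum. In case (a), the contraction comes from combining two norms: one update turns a small column error into a small spectral error, and a small spectral error into a much smaller column error. In case (b), we use the usual description of a linearized sweep as a product of orthogonal projections (compare \cite{Uschmajew}).

For a tuple $Z=(Z_1,\dots,Z_N)$, define
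\begin{align*}
\norm Z_\diamond&=\max_n\norm{Z_n}_2,&\norm\cE_\diamond&=\mnorm\cE&&\text{in case (a)},\\
\norm Z_\diamond&=\max_n\norm{Z_n},&\norm\cE_\diamond&=\sqrt R\,\mnorm\cE&&\text{in case (b)}.
\end{align*}
Other norms of tuples are also maxima over $n$. From now on, $A=(A_1,\dots,A_N)$ denotes the factor matrices of $\cT$.

\begin{proposition}\label{P:local}
There is $C_0=C_0(N)$ such that the following holds under either hypothesis of Theorem \ref{T:global} with $C\ge C_0$. The optimum $\cT^\star$ exists, is unique, and has $h=0$ and $\theta\le\frac12$. The stated convergence bound holds for all starting matrices that, after a common column permutation and nonzero column scalings, are within $\kappa^{-C_0}$ of $A$ in $\norm\cdot_\diamond$.
\end{proposition}

\begin{proof}
\emph{Coordinates.} Column scalings do not affect the tensors produced by Algorithm \ref{A:als}. We may therefore write its factor matrices as $A_n+Z_n$ with $\dg(A_n^\top Z_n)=0$. Rescaling the starting matrices to this form increases their distance from $A$ by a factor of at most $\kappa^{O(1)}$. The update of mode $n$ replaces $Z_n$ by $\psi_n(Z,\cE)$, where
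\begin{gather*}
K_n(Z)=\bigodot_{m\ne n}(A_m+Z_m),\qquad H_n(Z)=K_n(Z)^\top K_n(Z),\\
\widehat A_n=(\cT+\cE)_{(n)}K_n(Z)H_n(Z)^{-1},\qquad
\Lambda_n=\dg(A_n^\top\widehat A_n),\qquad
\psi_n=\widehat A_n\Lambda_n^{-1}-A_n.
\end{gather*}
Let $\Psi(Z,\cE)$ be the result of a full sweep. Let $\Theta(Z,\cE)$ be the tensor with factors $A_n+Z_n$ and weights $\Lambda_N(Z,\cE)$. Since $\Lambda_N$ does not depend on $Z_N$, the iterates satisfy $\cT^{(k)}=\Theta(Z^{(k)},\cE)$. Also $\Psi(0,0)=0$ and $\Theta(0,0)=\cT$.

\emph{Smoothness.} We claim that, on a $\diamond$-ball of radius $\kappa^{-O(1)}$ about $(0,0)$, the first two derivatives of $\Psi$ and $\Theta$ are bounded by $\kappa^{O(1)}$. The values of $\Psi$ are measured in $\norm\cdot_\diamond$ and those of $\Theta$ in $\mnorm\cdot$. By Lemma \ref{L:products}, the singular values of $K_n(0)$ lie in $[1/\kappa,\kappa]$ in both cases.

In case (a), the maps are built from $O(1)$ sums, transposes, ordinary and Khatri--Rao products, diagonal parts, and inversions. Apart from inversion, these are linear or bilinear operations with bounds in the spectral norm that do not depend on dimension. All fixed matrices have norm $\kappa^{O(1)}$. The matrices inverted at the origin are $H_n(0)$ and $\Lambda$, whose inverses have norm at most $\kappa^2$. The claim follows from the chain rule.

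In case (b), the individual $A_n$ may have large norm, so we write
\[
\widehat A_n-A_n\Lambda=\bigl(\cE+\cT-\cT_n(Z)\bigr)_{(n)}K_n(Z)H_n(Z)^{-1}.
\]
Here $\cT_n(Z)$ has weights $\lambda$, factor $A_n$ in mode $n$, and factors $A_m+Z_m$ in the other modes. Khatri--Rao products are formed column by column from nearly unit vectors, so their derivatives are $O(1)$ in Frobenius norm. Thus $K_n(Z)$ and the products over the three groups retain singular values $\kappa^{\pm O(1)}$ on the ball. The tensor $\cT_n(Z)$ is trilinear in the group products, and $\norm{\cp{P,Q,S}}\le\norm P\norm Q_2\norm S_2$. Hence $\cT-\cT_n(Z)$ and its derivatives have Frobenius norm $\kappa^{O(1)}$. Moreover, $\norm{E_{(n)}P}\le\norm\cE_\diamond\norm P_2$ whenever $P$ has $R$ columns. These bounds control the derivatives of $\widehat A_n$. Passing to $\Lambda_n$ and $\psi_n$ acts on each column separately and divides only by numbers near $\lambda_r$. This proves the claim for $\Psi$, and the same trilinear bound proves it for $\Theta$.

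\emph{Linearization.} Fix $n$, put $K=K_n(0)$ and $H=H_n(0)$, and let dots denote derivatives at $(0,0)$ in a direction $Z$. From $T_{(n)}=A_n\Lambda K^\top$ we obtain
\begin{equation}\label{E:linear}
\dot{\widehat A}_n=-A_n\Lambda\dot K^\top KH^{-1},\qquad
\dot\psi_n=\bigl(\dot{\widehat A}_n-A_n\dg(A_n^\top\dot{\widehat A}_n)\bigr)\Lambda^{-1}.
\end{equation}
In each case we find a norm $|\cdot|$, within a factor $\kappa^{O(1)}$ of $\norm\cdot_\diamond$, in which $J=\partial_Z\Psi(0,0)$ is a contraction.

\emph{Case \textup{(a)}.} We have
\[
Y:=\dot K^\top K=\sum_{m\ne n}(Z_m^\top A_m)\ast\Gamma_m,\qquad \Gamma_m=\bighd_{l\ne m,n}A_l^\top A_l.
\]
The matrix $Z_m^\top A_m$ has zero diagonal and row norms at most $\kappa\norm{Z_m}_{1,2}$. The matrix $\Gamma_m$ has off-diagonal entries at most $\mu$ in magnitude and spectral norm at most $\kappa^2$. Lemma \ref{L:products}(a) and an entrywise bound give
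\[
\norm Y_2\le N\kappa^3\norm Z_{1,2},\qquad\norm Y_{1,2}\le N\kappa\mu\norm Z_2.
\]
Since $H$ is a Hadamard product of at least two Gram matrices, $\norm{H-I}_{1,2}\le\kappa^2\mu$. Using $YH^{-1}=Y-YH^{-1}(H-I)$ in \eqref{E:linear}, we find $1\le L\le\kappa^{O(1)}$ such that
\[
\norm{\dot\psi_n}_2\le L\norm Z_{1,2},\qquad\norm{\dot\psi_n}_{1,2}\le L\mu\norm Z_2.
\]
Put $|Z|=\max\{\norm Z_{1,2},\norm Z_2/(4L)\}$. If $\mu\le1/(16L^2)$, each linearized update replaces one block by a block of norm at most $|Z|/4$. Every block is replaced during a sweep, so $|JZ|\le|Z|/4$.

\emph{Case \textup{(b)}.} Let $\dot\cT(Z)=\sum_n\cp{\lambda;A_1,\dots,Z_n,\dots,A_N}$. Every $\cW\in\V$ equals $\dot\cT(Z)$ plus an element of $\V_0$, for some $Z$. Let $B_1,B_2,B_3$ be the factor matrices of $\cT^\pi$, and multiply the first matricization of $\cW^\pi$ by $(B_3^+)^\top\odot(B_2^+)^\top$. Column $r$ of the result is a multiple of column $r$ of $B_1$, plus one term of norm $|\lambda_r|\norm{z_{n,r}}$ for each mode $n$ in the first group. All these terms are mutually orthogonal, since $z_{n,r}\perp a_{n,r}$. Treating the other groups in the same way gives
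\[
\norm Z_\diamond\le\kappa^3\norm\cW.
\]
Conversely, the $n$th summand of $\dot\cT(Z)$ has norm at most $\kappa^2\norm{Z_n}$. Hence $|Z|:=\operatorname{dist}(\dot\cT(Z),\V_0)$ is a norm of the required kind. It also follows that each $\cW\in\V$ is a sum of elements $\cW_n\in\V_n$ with $\sum_n\norm{\cW_n}\le L\norm\cW$, where $L=\kappa^{O(1)}$.

The orthogonal projection $P_n$ onto $\V_n$ multiplies the mode-$n$ matricization on the right by $KH^{-1}K^\top$. By \eqref{E:linear}, the linearized update replaces $\dot\cT$ by $(I-P_n)\dot\cT$, modulo $\V_0$. Let $\cW^0$ be the part of $\dot\cT(Z)$ orthogonal to $\V_0$, and put $\cW^n=(I-P_n)\cW^{n-1}$. Then
\[
s^2:=|Z|^2-|JZ|^2=\norm{\cW^0}^2-\norm{\cW^N}^2=\sum_n\norm{\cW^{n-1}-\cW^n}^2.
\]
As $P_n\cW^n=0$, we have $\norm{P_n\cW^0}\le\norm{\cW^0-\cW^n}\le\sqrt Ns$. Pairing $\cW^0$ with its decomposition above gives $\norm{\cW^0}\le\sqrt NLs$. Therefore $|JZ|^2\le(1-1/(NL^2))|Z|^2$.

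\emph{The fixed point.} By smoothness, there is $t=\kappa^{-O(1)}$ such that $\Psi(\cdot,\cE)$ is $\rho_0$-Lipschitz on the ball $|Z|\le t$ whenever $\norm\cE_\diamond\le t$. Here $\rho_0=\frac12$ in case (a) and $\rho_0=1-\kappa^{-O(1)}$ in case (b). Decreasing $t$, we may assume that $\Theta(\cdot,\cE)$ is $1/(2t)$-Lipschitz there. For large $C_0$, the starting point lies in this ball and
\[
|\Psi(0,\cE)|\le\kappa^{O(1)}\norm\cE_\diamond\le(1-\rho_0)t.
\]
The ball is then invariant, and the iterates converge to a fixed point $Z^\star$ with $|Z^\star|\le\kappa^{O(1)}\norm\cE_\diamond$. With $\cT^\star=\Theta(Z^\star,\cE)$, we get $\mnorm{\cT^{(k)}-\cT^\star}\le\rho_0^k\le\rho^k$.

Each block changes only once per sweep, so every individual update fixes $Z^\star$. For the spaces belonging to $\cT^\star$, this says that the projection of $\cX$ onto each $\V_n$ lies in $\V_0$. All these projections therefore equal the projection onto $\V_0$, which is $\cT^\star$. Thus $\cT^\star$ is stationary.

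Finally, take any grouping in case (a) and the given one in case (b). For large $C_0$, the normalized decomposition of $(\cT^\star)^\pi$ is $2\kappa$-regular, so its margin is at least $(2\kappa)^{-10}$. Its residual satisfies $\mnorm{\cX-\cT^\star}\le\kappa^{O(1)}\norm\cE_\diamond$. Increasing $C_0$ gives $\theta\le\frac12$, and Theorem \ref{T:cert} completes the proof.
\end{proof}

\subsection{Initialization by SVD coherence reduction}\label{SS:init}

It remains to reach the neighbourhood in Proposition \ref{P:local}. The coherence reduction in \cite{HINW} acts on the estimated factors. We act on the data instead, which makes the unknown true factors nearly orthogonal. Random contractions then find each component to constant accuracy. Power steps convert this column accuracy into the spectral norm accuracy that we need.

\begin{algorithm}[Initialization]\label{A:init}
The input is $\cX,R,\kappa,\delta$ and an accuracy $\epsilon\in(0,1]$. The constant $C_1$ is fixed in Proposition \ref{P:init}.
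\begin{enumerate}[label=\arabic*.]
\item Set $\cY=\cX$ and $L_n=I$. Perform $\lceil16\log(\kappa/\epsilon)\rceil$ sweeps over $n=1,\dots,N$. At each step, compute a rank-$R$ truncated SVD $U\Sigma V^\top$ of $Y_{(n)}$, and set $Y_{(n)}\leftarrow V^\top$ and $L_n\leftarrow\Sigma^{-1}U^\top L_n$.
\item Perform $\lceil C_1R^2\log(2R/\delta)\rceil$ independent trials. In each, draw independent standard Gaussians $g_k$, and let $u_1$ be a leading left singular vector of $\sum_kg_kY_{::k}$. Contract $\cY$ with $u_1$ in mode $1$, and let $u_2,\dots,u_N$ be leading left singular vectors of the mode matricizations of the result. Keep the tuple if $|\inner\cY{u_1\circ\dots\circ u_N}|\ge0.99$ and $|\inner{u_1}{u_1'}|<\frac12$ for each tuple $u'$ already kept. Fail unless $R$ tuples are kept, and otherwise collect them as the columns of $U_1,\dots,U_N$.
\item Repeat $\lceil\log_2(R/\epsilon)\rceil$ times: simultaneously replace each $U_n$ by $Y_{(n)}\bigodot_{m\ne n}U_m$, and normalize the columns.
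\item Return the matrices $X_{(n)}\bigodot_{m\ne n}(L_m^\top U_m)$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{P:init}
There is $C_1=C_1(N)$ with the following property. Suppose that $\cX=\cT+\cE$, where $\cT$ is $\kappa$-regular, $\epsilon\le\kappa^{-C_1}$, and $\eta:=\mnorm\cE\le\kappa^{-C_1}\epsilon$. With probability at least $1-\delta$, the output of Algorithm \ref{A:init} is within $\kappa^{C_1}\epsilon$ of $A$ in spectral norm, after a common column permutation and nonzero column scalings.
\end{proposition}

\begin{proof}
Changing signs of columns, we may assume that $\lambda_r>0$.

\emph{Step 1.} Put $B_1=L_1A_1\Lambda$, $B_n=L_nA_n$ for $n>1$, and $G_n=B_n^\top B_n$. At all times,
\[
\cY=\cp{B_1,\dots,B_N}+(L_1,\dots,L_N)\cdot\cE.
\]
Call the current state \emph{$b$-bounded} if $\norm{L_n}_2\le b$ and the singular values of $B_n$ lie in $[1/b,b]$ for all $n$.

Consider a step in mode $n$ from such a state, and suppose that $\nu:=8b^{2N}\eta\le1$. Let $K=\bigodot_{m\ne n}B_m$ and $H=K^\top K=\bighd_{m\ne n}G_m$. The signal $B_nK^\top$ has $R$th singular value at least $b^{-N}$, and the noise has spectral norm at most $b^N\eta$. Hence $\norm{\Sigma^{-1}}_2\le2b^N$, and the new factor satisfies $\norm{B_n'K^\top-V^\top}_2\le\nu/4$. Since $B_n'$ is square, this implies
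\begin{equation}\label{E:gram}
e^{-\nu}H^{-1}\preceq G_n'\preceq e^\nu H^{-1}.
\end{equation}
In particular, the new state is $b^{O(1)}$-bounded. The initial state is $\kappa^2$-bounded, so all states through the first sweep are $b_0$-bounded for some $b_0=\kappa^{O(1)}$.

We show by induction that all states are $b_1$-bounded, where $b_1=\kappa^{O(1)}$ does not depend on $\epsilon$. Put $\nu=8b_1^{2N}\eta$. For large $C_1$, we have $\nu\le\epsilon/16$, and $\nu$ times the total number of steps is at most $1$. The induction hypothesis gives \eqref{E:gram} for every step leading to the current state. We control conditioning and scale separately, using the quantities $\chi$ and $v_r$ of Lemma \ref{L:hadamard}.

Suppose that all $\chi(G_m)\le1+x$ before a step, where $x\ge2\epsilon$. That lemma gives $\chi(H)\le1+x/2$, so
\[
\chi(G_n')\le e^{2\nu}(1+x/2)\le(1+\epsilon/4)(1+x/2)\le1+3x/4.
\]
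Consequently, from the end of sweep $j\ge0$ onward,
\begin{equation}\label{E:chi}
\chi(G_n)\le1+\max\{2\epsilon,(3/4)^j\kappa^4\}\qquad\text{for all }n.
\end{equation}

Next fix $r$. Let $H^{(i)}$ be the matrix $H$ used in step $i$, and let $w_i=\prod_m(G_m)_{rr}$ just after that step. By \eqref{E:gram},
\begin{equation}\label{E:weights}
e^{-\nu}v_r(H^{(i)})\le w_i\le e^\nu v_r(H^{(i)}).
\end{equation}
The Gram matrix $G_n'$ produced in step $i$ is a Hadamard factor of $H^{(i+1)}$. Thus $v_r(H^{(i+1)})\le v_r(G_n')\le e^{2\nu}v_r(H^{(i)})$, and so $w_{i+1}\le e^{4\nu}w_i$. Each step changes only one factor of $w_i$. It follows that every $(G_m)_{rr}$ remains at most $e^4b_0^2$. Since $w_i\ge e^{-1}$, each also remains at least $e^{-1}(e^4b_0^2)^{1-N}$.

Together with \eqref{E:chi} and Lemma \ref{L:hadamard}(a), this shows that the singular values of each $B_m$ are $\kappa^{\pm O(1)}$. Also $L_m=B_m(B_m^{(1)})^{-1}L_m^{(1)}$, where the superscript refers to the end of the first sweep. None of these bounds involves $b_1$, so they define $b_1$ and close the induction.

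At the end of Step 1, \eqref{E:chi} gives $\chi(G_n)\le1+2\epsilon$. Put $D_n=\dg(G_n)^{1/2}$. By Lemma \ref{L:hadamard}(a) and \eqref{E:weights}, there are orthogonal matrices $Q_n$ such that
\begin{equation}\label{E:orth}
B_n=(Q_n+O(\epsilon))D_n,\qquad D_1\cdots D_N=I+O(\epsilon).
\end{equation}
Hence $\mnorm{\cY-\cp{Q_1,\dots,Q_N}}\le\zeta$ for some $\zeta=O(\epsilon)$. Steps 2 and 3 are equivariant under orthogonal changes of basis. In analyzing them, we may assume that $Q_n=I$ and $\cY=\sum_re_r^{\circ N}+\cE'$, where $\mnorm{\cE'}\le\zeta$ is smaller than any required constant depending on $N$.

\emph{Step 2.} A tuple that passes the $0.99$ test satisfies $|\sum_i\prod_nu_{n,i}|\ge0.985>\cos10^\circ$. This sum is at most $\max_i|u_{n,i}|$ for every $n$, so each $u_n$ is within $10^\circ$ of a coordinate axis. The axis is the same for all $n$, since otherwise the sum would be at most $\cos70^\circ$. The second test therefore keeps exactly one tuple for each axis that occurs.

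Fix $r$, put $t=\sqrt{2\log(8R)}$, and let $g$ be the Gaussian with index $k_r=(r,\dots,r)$. By the scalar Gaussian tail bound and Lemma \ref{L:Tropp}, with probability at least $\frac12$ we have both
\[
\max_{s\ne r}|g_{k_s}|\le t\qquad\text{and}\qquad\Bigl\|\sum_{k\ne k_r}g_kE'_{::k}\Bigr\|_2\le\zeta t.
\]
Independently, $g\ge4t/3$ with probability at least $cR^{-2}$, for an absolute $c>0$. On these events, $g^{-1}\sum_kg_kY_{::k}$ is within $2\zeta$ of a diagonal matrix whose $r$th entry is $1$ and whose other entries are at most $\frac34$ in magnitude. Singular vector perturbation gives $u_1=\pm e_r+O(\zeta)$. The contraction with $u_1$ is then within $O(\zeta)$ of $\pm e_r^{\circ(N-1)}$ in Frobenius norm. Thus every $u_n=\pm e_r+O(\zeta)$, and the tuple passes the $0.99$ test. By a union bound, all $R$ axes occur with probability at least $1-\delta$.

\emph{Step 3.} Permute and rescale columns so that $U_n=I+Z_n$ with $\dg(Z_n)=0$. Initially $\norm Z_{1,2}\le\tan10^\circ\le\frac14$ and $\beta:=\norm Z_2\le\sqrt R$. Before rescaling, the update is
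\[
I+\bighd_{m\ne n}Z_m+E'_{(n)}\bigodot_{m\ne n}U_m.
\]
Put $\zeta'=2^N\zeta\le\frac1{10}$. By Lemma \ref{L:products}, the second term has column norms at most $\frac1{16}$ and spectral norm at most $\beta/4$. The third has column norms at most $\zeta'$ and spectral norm at most $\zeta'(1+\beta)$. After the diagonal is rescaled to $I$, we obtain
\[
\norm{Z'}_{1,2}\le\frac{1/16+\zeta'}{1-\zeta'}\le\frac14,\qquad
\beta'\le\frac{\beta/4+\zeta'(2+\beta)}{1-\zeta'}\le\frac\beta2+3\zeta'.
\]
Step 3 therefore ends with $U_n=Q_n+O(\epsilon)$, up to the permutation and column signs.

\emph{Step 4.} The output for mode $n$ is
\[
A_n\Lambda\bighd_{m\ne n}\bigl((L_mA_m)^\top U_m\bigr)+E_{(n)}\bigodot_{m\ne n}(L_m^\top U_m).
\]
By \eqref{E:orth}, each $(L_mA_m)^\top U_m$ is a diagonal matrix with entries $\kappa^{\pm O(1)}$ times $I+O(\epsilon)$. The last term has spectral norm at most $\kappa^{O(1)}\eta$. The output is thus within $\kappa^{O(1)}\epsilon$ of $A_nD$, where $D$ is diagonal with entries $\kappa^{\pm O(1)}$. Rescaling by $D^{-1}$ finishes the proof.
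\end{proof}

\begin{proof}[Proof of Theorem \ref{T:global}]
In case (a), run Algorithm \ref{A:init} with $\epsilon=\kappa^{-C_0-C_1}$. If $C\ge C_0+2C_1$, Proposition \ref{P:init} supplies the starting point required by Proposition \ref{P:local}.

In case (b), run the algorithm on the third-order tensor $\cX^\pi$ with $\epsilon=\kappa^{-C_2}R^{-1/2}$, where $C_2$ is a large constant and $C$ is larger still. After rescaling, each output column is within $\kappa^{O(1)}\epsilon$ of the outer product of the $a_{n,r}$ over one group. Reshape the column and take a leading left singular vector in each of its modes. This recovers each $\pm a_{n,r}$ to within $\kappa^{O(1)}\epsilon$. The factor matrices then have Frobenius error at most $\kappa^{O(1)}\sqrt R\,\epsilon\le\kappa^{-C_0}$, and Proposition \ref{P:local} applies again.
\end{proof}

\begin{remark}\hfill
\begin{enumerate}[label=(\roman*)]
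\item Without noise, \eqref{E:gram} reads $G_n'=H^{-1}$, so Lemma \ref{L:hadamard} gives $\tau(G_n')\le\prod_{m\ne n}\tau(G_m)$. Step 1 thus orthogonalizes the factors of every regular tensor with order at least $N-1$. This is the order that \cite{HINW} obtains for AltLS itself near an orthogonal decomposition.
\item Suppose that $\cT$ is $\kappa$-regular and $\mnorm\cE\le\kappa^{-C}$, with no assumption on $\mu$. For a small constant $\epsilon$, the tensor $\cY$ from Step 1 satisfies hypothesis (a) with $\kappa=2$ and $\mu=0$. Hence the factor $R^{-1/2}$ is unnecessary in this setting if one is content with the best approximation of the transformed data.
\end{enumerate}
\end{remark}

\section{Conclusion}

Although best low-rank tensor approximation is ill-posed and intractable in general, a well-conditioned stationary point with a spectrally small residual is always the unique global optimum. The condition can be checked after any computation. Under the hypotheses of Theorem \ref{T:global}, standard AltLS reaches such a point at a linear rate from a starting point computed in polynomial time.

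The certificate has explicit constants, but we have not optimized the exponent $C$ in Theorem \ref{T:global}. We make no claim about AltLS from a purely random start. We also leave open whether the factor $R^{-1/2}$ is necessary in case (b), and whether a rank-independent certificate holds when only two factor matrices have full column rank.

\appendix
\section{Technical lemmas}\label{appendix}

\begin{lemma}\label{L:products}
Let $P$ and $Q$ be matrices of compatible sizes.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm{P\ast Q}_2\le\norm{P^\top}_{1,2}\norm Q_{1,2}\le\norm P_2\norm Q_{1,2}$.
\item If the column norms of $Q$ lie in $[\alpha,\beta]$ and $a^2I\preceq P^\top P\preceq b^2I$, then the singular values of $P\odot Q$ lie in $[\alpha a,\beta b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), Cauchy--Schwarz gives $|\sum x_ip_{ij}q_{ij}y_j|^2\le(\sum x_i^2p_{ij}^2)(\sum q_{ij}^2y_j^2)$. For (b), the Gram matrix of $P\odot Q$ is $(P^\top P)\ast(Q^\top Q)$. By the Schur product theorem, it lies between $a^2\dg(Q^\top Q)$ and $b^2\dg(Q^\top Q)$.
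\end{proof}

\begin{lemma}\label{L:EY}
Let $M$ have rank $p$ and least nonzero singular value $\sigma$. If $W^\top M=0$ and $MW^\top=0$, then every $M'$ of rank at most $p$ satisfies
\[
|\inner W{M'-M}|\le\frac{\norm W_2}{2\sigma}\norm{M'-M}^2.
\]
\end{lemma}

\begin{proof}
Rescale so that $\norm W_2=\sigma$. By the Eckart--Young theorem, $M$ is a best rank-$p$ approximation of $M\pm W$. Now expand $\norm{M\pm W-M'}^2\ge\norm W^2$.
\end{proof}

For a finite family of matrices $F_k\in\R^{d_1\times d_2}$, put
\[
\omega=\max\Bigl\{\Bigl\|\sum_kF_kF_k^\top\Bigr\|_2,\ \Bigl\|\sum_kF_k^\top F_k\Bigr\|_2\Bigr\}^{1/2}.
\]
For the slices of a tensor $\cF$, this equals $\max\{\norm{F_{(1)}}_2,\norm{F_{(2)}}_2\}$.

\begin{lemma}[Haagerup and Musat]\label{L:HM}
For independent uniform signs $s_k$ and any matrices $Y_k\in\R^{d_1\times d_2}$,
\[
\Bigl|\sum_k\inner{F_k}{Y_k}\Bigr|\le\sqrt3\,\omega\;\mathbb E\Bigl\|\sum_ks_kY_k\Bigr\|_*.
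\]
\end{lemma}

\begin{proof}
Pad the matrices with zeros to make them square. By \cite[Lemma 2.13]{HM}, there is a random matrix $Q$ with $\mathbb E[s_kQ]=F_k$ and $\norm Q_2\le\sqrt3\,\omega$ almost surely. Taking real parts, we may assume that $Q$ is real. The left-hand side is then $|\mathbb E\inner Q{\sum_ks_kY_k}|$.
\end{proof}

\begin{lemma}[Matrix Gaussian series \cite{Tropp}]\label{L:Tropp}
For independent standard Gaussians $g_k$ and $t>0$,
\[
\mathbb P\Bigl(\Bigl\|\sum_kg_kF_k\Bigr\|_2>\omega t\Bigr)\le(d_1+d_2)e^{-t^2/2}.
\]
\end{lemma}

\begin{lemma}\label{L:hadamard}
For a positive definite matrix $G$, let $\chi(G)$ be the infimum of the condition number of $DGD$ over positive diagonal $D$, and put
\[
\tau(G)=\frac{\chi(G)-1}{\chi(G)+1},\qquad v_r(G)=G_{rr}(G^{-1})_{rr}.
\]
These quantities are unchanged when $G$ is replaced by $G^{-1}$. For positive definite $G$ and $G'$:
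\begin{enumerate}[label=\textup{(\alph*)}]
\item $\chi(G)^{-1}\dg(G)\preceq G\preceq\chi(G)\dg(G)$ and $1\le v_r(G)\le\chi(G)$;
\item $v_r(G\ast G')\le v_r(G)$;
\item $\tau(G\ast G')\le\tau(G)\tau(G')$. In particular, a Hadamard product of two or more matrices with $\chi\le1+x$ has $\chi\le1+x/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Invariance under inversion is immediate. For (a), if $D\preceq G\preceq yD$ with $D$ diagonal, then $D\preceq\dg(G)\preceq yD$. This gives the first assertion, and inverting it gives $v_r(G)\le\chi(G)$. The bound $v_r(G)\ge1$ is Cauchy--Schwarz.

For (b), the largest $t$ with $G\succeq te_re_r^\top$ is $1/(G^{-1})_{rr}$. The Schur product theorem gives $G\ast G'\succeq tG'_{rr}e_re_r^\top$, and the claim follows.

For (c), choose $s\in(\tau(G),1)$ and $t\in(\tau(G'),1)$. After diagonal scalings, $G=I+sP$ and $G'=I+tQ$ with $\norm P_2,\norm Q_2\le1$. Put $p=\dg(P)$ and $q=\dg(Q)$. All four matrices $(I\pm P)\ast(I\pm Q)$ are positive semidefinite. Taking convex combinations gives
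\[
-I-\alpha(p+q)\preceq P\ast Q\preceq I+\beta(p-q)\qquad(\alpha,\beta\in[-1,1]).
\]
Take $\alpha=(s+t)/(1+st)$ and $\beta=(s-t)/(1-st)$. Substituting into $G\ast G'=I+sp+tq+st\,P\ast Q$ yields
\[
(1-st)D\preceq G\ast G'\preceq(1+st)D,\qquad
D=I+\frac{s(1-t^2)p+t(1-s^2)q}{1-s^2t^2}.
\]
The upper bound forces $D\succ0$, so $\tau(G\ast G')\le st$. Letting $s$ and $t$ decrease proves the inequality. If both factors have $\chi\le y$, it gives $\chi(G\ast G')\le(y^2+1)/(2y)\le(y+1)/2$. Further factors cannot increase $\tau$.
\end{proof}

\end{document}
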